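\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\des}{\mathsf{D}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\opt}{\hat{U}^{\des}_{\star}}

\title{Network Design with Malicious Nodes: A Short Proof by Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A designer builds a network whose users decide for themselves whether to pay for protection against a contagious attack. Some of the users secretly work for the attacker. Janus, Skomra, and Dziubi\'nski showed that the price of anarchy of this game tends to $1$ as the number of users $n$ grows. Their theorem assumes that the cost of protection and the numbers of malicious and attacked nodes are fixed, and that the convex value function $f$ of their model satisfies $f(n)/f(n-t)\to 1$ for every $t\ge 0$. We give a short, self-contained proof of this theorem. A single inequality makes protection a dominant choice for the honest hubs of a suitable network, wherever the malicious nodes are. No description of the equilibria or of worst-case beliefs is needed.
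\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Selfish users of a network may invest in security very differently from what a central planner would prescribe. A designer who controls the links can use them to correct the users' incentives~\cite{CDG17}. The main theorem of~\cite{JSD18} says that, in large networks with well-behaved returns from connectivity, the correction is almost complete even if a fixed number of nodes are malicious (or byzantine). We give a simpler proof of that theorem.

\subsection*{The motivation}
The proof in~\cite{JSD18} uses a clique of core nodes, each with its own periphery, and derives the incentive to protect from the fear of a byzantine neighbor. An exchange argument on the set of attacked nodes shows that a byzantine core node is always infected~\cite[Lemma~8]{JSD18}. The byzantine nodes are then placed in unfavorable positions to estimate the worst-case payoffs of core and periphery nodes, which describes the equilibria for three ranges of the cost~\cite[Proposition~7]{JSD18}. Finally, the size of the core is tuned to fit these ranges. It is natural to ask how much of this analysis the theorem needs.

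\subsection*{Contribution}
We prove \cite[Theorem~9]{JSD18} in full (Theorem~\ref{th:poa} below), for every fixed cost, all fixed numbers of byzantine and attacked nodes, and all mixed equilibria. The steps listed above are replaced by one comparison. If an unprotected core node survives an attack, then so does the whole core, and the attack is nearly harmless. Attacking that node directly does more damage. Hence she is always lost, and she prefers to protect. This argument does not involve the positions of the byzantine nodes, the decisions of the periphery, or any cases for the cost. The byzantine nodes appear only when we count the losses. For this reason the same proof applies when the players know only a fixed upper bound on their number.

\subsection*{Related work}
The closest work is~\cite{JSD18}, which contains the only earlier proof known to us; our comparisons and statement numbers refer to its arXiv version. From that paper we take the model, the network (up to the balancing of the periphery), the lower bound on the payoff of a protected core node, and the final comparison of the designer's payoff with the value of an intact network. The superadditivity and superlinear growth of the value function are also noted there. We prove all of these facts again, and our contribution is the treatment of the incentives.

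Network design for decentralized defense without byzantine nodes is studied in~\cite{CDG17}, where nodes that shield other nodes by protecting themselves already play a central role. Byzantine players in a virus inoculation game, and the effect of fearing them, are studied in~\cite{MSW06}. Our comparison of attacks has precedents in network formation games with a single attacked node. The observation that the center of a star becomes the target once she drops her protection appears in~\cite[Lemma~10]{GJKKM16}. A preference of the adversary for attacks that disconnect the network is used in~\cite[Corollary~2]{DLW25}.

Section~\ref{sec:model} recalls the game and Section~\ref{sec:analysis} contains the entire proof. Section~\ref{sec:extension} treats other assumptions on the players' information, and Section~\ref{sec:concl} concludes.

\section{The model}\label{sec:model}

Fix integers $n_A,n_B\ge 1$ and a cost $c>0$. Fix also a convex, strictly increasing function $f\colon\mathbb{R}_{\ge0}\to\mathbb{R}$ such that $f(0)=0$ and
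\begin{equation}\label{eq:growth}
f(3x)\ge 2f(2x)\qquad\text{for all } x\ge 1 .
\end{equation}
We write $g(x)=f(x)/x$ for $x>0$. A \emph{network} is an undirected graph, and its \emph{value} is the sum of $f(|C|)$ over its connected components $C$.

The players are a designer, an adversary, and a set $V$ of $n>\max(n_A,n_B)$ nodes. The order of play is the following.
\begin{enumerate}
\item A set $B\subseteq V$ of $n_B$ \emph{byzantine} nodes is determined. The other nodes are \emph{genuine}. The adversary learns $B$, each node learns her own type, and the designer learns nothing.
\item The designer announces a network $G$ on $V$.
\item The nodes decide simultaneously whether to protect. We write $\Delta$ for the set of those who do. A node is \emph{vulnerable} if she is unprotected or byzantine.
\item Knowing $G$, $\Delta$, and $B$, the adversary picks an \emph{attack}, which is a set $I\subseteq V$ of $n_A$ nodes. A node is \emph{infected} if a path of vulnerable nodes, possibly of length zero, joins her to $I$. The other nodes \emph{survive} and induce the \emph{residual network}.
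\end{enumerate}

The designer's payoff $u^{\des}$ is the value of the residual network minus $c|\Delta|$. The adversary and the byzantine nodes receive the negative of that value, and an attack is \emph{optimal} if it minimizes the value. A genuine node receives $0$ if she is infected. Otherwise she receives $g(|C|)$, where $C$ is her component in the residual network, and she pays $c$ if she is protected.

The designer and the genuine nodes are pessimistic. They evaluate a pure strategy profile by their smallest payoff over all sets $B$ consistent with their information, and a mixed profile by the expectation of this minimum. For the designer, this expectation under a profile $e$ is denoted by $\mathbf{E}\hat U^{\des}(e)$. An \emph{equilibrium} is a subgame perfect equilibrium in mixed strategies: the adversary attacks optimally for every $(G,\Delta,B)$, the nodes play best responses after every $G$, and the designer chooses the network optimally. The set of equilibria is denoted by $\mathcal{E}(n,c)$.

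Under \emph{centralized defense}, the designer chooses $\Delta$ together with $G$. Let $\opt(n,c)$ be his best pessimistic payoff in that game. The \emph{price of anarchy} is
\[
\poa(n,c)=\frac{\opt(n,c)}{\inf_{e\in\mathcal{E}(n,c)}\mathbf{E}\hat U^{\des}(e)} .
\]

\subsection{Remarks on the model}
This is the game of~\cite{JSD18}, except that we omit two assumptions made there, namely strict convexity and the inequality $f(3x+2)\ge f(2x+2)+f(2x+1)$.

Equilibria exist for the reason given in that paper. Fix an optimal attack for every $(G,\Delta,B)$. A byzantine node cannot affect the set of vulnerable nodes, so she is indifferent and may stay unprotected. After each $G$, the genuine types then play a finite game, and every finite game has a mixed Nash equilibrium~\cite{N51}. Select one for each $G$ and let the designer pick a best network.

\section{The analysis}\label{sec:analysis}

We construct a network that is nearly optimal when its hubs are protected, and then show that the hubs choose to protect.

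We need two properties of $f$. As $f$ is convex and $f(0)=0$, the function $g$ is nondecreasing. Thus $f(x)+f(y)\le (x+y)g(x+y)=f(x+y)$ for $x,y>0$, so $f$ is superadditive and a network with at most $r$ nodes has value at most $f(r)$. Next, $g(2)>0$ and~\eqref{eq:growth} reads $g(3x)\ge\frac43 g(2x)$, so $g(x)\to\infty$. Hence $f(s-n_A)/s\to\infty$ as $s\to\infty$, and we can fix an integer $m>n_A$, independent of $n$, such that
\begin{equation}\label{eq:key}
f(s-n_A)>\bigl(c+f(1)\bigr)s\qquad\text{for all } s\ge m .
\end{equation}
From now on we put $T=2mn_B+n_A$ and suppose that $n>T$.

\subsection{Centralized defense}
The following network is a variant of the generalized star of~\cite{JSD18}.

\begin{definition}
Split $V$ into \emph{blocks} of sizes between $m$ and $2m$. In each block, call one node the \emph{hub} and the others her \emph{leaves}. The network $G_n$ links every hub to her leaves and to all other hubs, and has no further links.
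\end{definition}

\begin{lemma}\label{le:survivors}
After any attack on $G_n$, the blocks of the surviving hubs lose at most $n_A$ nodes in total, and their remaining nodes lie in one component.
\end{lemma}

\begin{proof}
A leaf of a surviving hub has no infected neighbor, so she is infected only if she belongs to $I$. The surviving hubs are linked to each other and to their surviving leaves.
\end{proof}

Suppose that all genuine hubs of $G_n$ are protected. Then at most $n_B$ hubs are infected, and their blocks contain at most $2mn_B$ nodes. By Lemma~\ref{le:survivors}, at least $n-T$ nodes stay in one component. Therefore, for every $B$ and every attack,
\begin{equation}\label{eq:designer}
u^{\des}\ge L(n):=f(n-T)-cn \qquad\text{if all genuine hubs of $G_n$ are protected.}
\end{equation}
Under centralized defense the designer can choose $G_n$ and protect every hub. No outcome on any network gives him more than $f(n)$, so
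\begin{equation}\label{eq:central}
L(n)\le\opt(n,c)\le f(n).
\end{equation}

\subsection{Decentralized defense}
Against an optimal adversary, protection is strictly dominant for a genuine hub.

\begin{proposition}\label{pr:dominance}
Let $j$ be a genuine hub of $G_n$ and suppose that the adversary attacks optimally. Whatever the set $B$ and the decisions of the other nodes, the payoff of $j$ is positive if she protects and zero if she does not.
\end{proposition}

\begin{proof}
Let $s\ge m$ be the size of her block. If $j$ protects, then she survives, and by Lemma~\ref{le:survivors} her payoff is at least $g(s-n_A)-c$. This is positive by~\eqref{eq:key}.

Suppose that $j$ does not protect. An attack that she survives infects no hub, because every other hub is her neighbor. By Lemma~\ref{le:survivors}, it leaves a value of at least $f(n-n_A)$. An attack containing $j$ removes her and removes or isolates each of her leaves, so the value it leaves is at most
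\[
f(n-s)+sf(1)\;<\;f(n-s)+f(s-n_A)\;\le\; f(n-n_A),
\]
by~\eqref{eq:key} and superadditivity. Hence every optimal attack infects $j$, and her payoff is zero.
\end{proof}

The main theorem now follows.

\begin{theorem}[{\cite[Theorem~9]{JSD18}}]\label{th:poa}
Let $f$ be as in Section~\ref{sec:model}, with $\lim_{n\to\infty}f(n)/f(n-t)=1$ for every $t\ge0$. Then, for all fixed $c>0$ and $n_A,n_B\ge1$,
\[
\lim_{n\to\infty}\poa(n,c)=1 .
\]
\end{theorem}

\begin{proof}
Take any equilibrium $e$ and consider the subgame that follows $G_n$. Proposition~\ref{pr:dominance} holds outcome by outcome, so it remains true after taking a minimum over the finitely many sets $B$ and then an expectation. Thus, with probability one, the strategy of every hub is to protect when genuine. By~\eqref{eq:designer}, the designer secures $L(n)$ by choosing $G_n$. His equilibrium choice is at least as good, so
\[
L(n)\le\mathbf{E}\hat U^{\des}(e)\le f(n).
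\]
Together with~\eqref{eq:central}, this places both the numerator and the denominator of $\poa(n,c)$ in $[L(n),f(n)]$. Their ratio tends to $1$, because $T$ does not depend on $n$ and
\[
\frac{L(n)}{f(n)}=\frac{f(n-T)}{f(n)}-\frac{c}{g(n)}\longrightarrow 1 . \qedhere
\]
\end{proof}

\begin{remark}
For Metcalfe's law, $f(x)=x^2$, one can take $m=\lceil c\rceil+2n_A+1$, since $(s-n_A)^2>s(s-2n_A)$. In this case $L(n)\ge n(n-2T-c)$, and so $\poa(n,c)\le n/(n-2T-c)$ for all $n>2T+c$.
\end{remark}

\section{Extensions of the model}\label{sec:extension}

Proposition~\ref{pr:dominance} uses nothing about $B$ except that $j\notin B$, and~\eqref{eq:designer} uses only that $|B|\le n_B$. Hence Theorem~\ref{th:poa} holds, with the same proof, when the designer and the nodes know only that there are at most $n_B$ byzantine nodes, possibly none. It also holds when $B$ is drawn from a commonly known distribution on the sets of at most $n_B$ nodes and the players maximize expected payoffs. Indeed, averaging Proposition~\ref{pr:dominance} shows that every hub who is genuine with positive probability protects when genuine, so~\eqref{eq:designer} applies almost surely.

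For $|B|=n_B$, the probabilistic statement is announced without a full proof in~\cite[Section~4]{JSD18}. Whether design can mitigate the inefficiencies when the number of byzantine nodes is unknown is asked in~\cite[Section~5]{JSD18}. Under the hypotheses of Theorem~\ref{th:poa}, the answer is positive as long as this number has a fixed upper bound.

\section{Conclusions}\label{sec:concl}

The incentives behind the theorem of Janus, Skomra, and Dziubi\'nski reduce to inequality~\eqref{eq:key}. A block of bounded size is large enough to pay for the protection of its hub, and also large enough to make the adversary infect an unprotected hub. Neither effect relies on the fear of byzantine neighbors. The argument does not identify the exactly optimal networks, and it does not determine the limit of the price of anarchy for value functions such as $f(x)=2^x-1$, which lie outside the scope of the theorem.

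\end{document}
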